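# A midpoint proof of the π/8 theorem for centroid (Karcher mean) joint approximate diagonalisation: The real symmetric case

Claude

*Autonomous unpublished manuscript*

## Abstract

Real symmetric matrices can be jointly approximately diagonalised by taking the centroid of their eigenvector matrices, ignoring the order and signs of the eigenvectors. Manton showed that if these eigenvector matrices lie in an open ball of radius $\pi/8$ in the special orthogonal group, then the centroid cost function is strictly convex on the ball and has exactly one minimum there, and that the radius cannot be increased. This paper gives a short, self-contained proof of that theorem. Convexity is read off from a one-line matrix identity for the midpoint of a geodesic, using the spectral theorem and Jensen's inequality. Curvature, Hessians and the differential of the exponential map are not needed.

*Keywords:* Joint diagonalisation; Karcher mean; Geodesic convexity; Special orthogonal group

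## 1. Introduction

Given real symmetric $n\times n$ matrices with eigenvector matrices $X_1,\ldots,X_p$, the centroid approach to joint approximate diagonalisation [1] seeks the rotation $X$ minimising the sum $f(X)$ of the squared distances to the $X_i$, where distances disregard the order and signs of the columns. The approach is justified by Theorem 4 of [1]. If $n\geqslant2$ and the $X_i$ lie in an open ball of radius $\pi/8$, then $f$ is strictly convex on that ball and has exactly one minimum in it. For larger radii the statement is false.

The proof in [1] has two ingredients. One is a lower bound on the distance between signed permutation matrices, whose proof is left out there. The other is the convexity and existence theory of the Karcher mean, which is quoted from [2] and from a manuscript then in preparation.

The convexity can be established in several ways. Jacobi field estimates are used in [2], and the Hessian on the special orthogonal group is studied in [3]. The shortest direct argument appears to be that of [4, Theorem 3.6]. It writes the second derivative of the squared distance as an integral, using the differential of the exponential map, and bounds the integrand by an arc length on a sphere of matrices. Second-order perturbation of eigenvalues is used in [5]. The results of [4,5] assume the whole geodesic stays near the reference point, and further arguments are used to show that it does [4,6,7].

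This paper avoids second derivatives altogether. On a sphere, the midpoint of a short arc is the average of its endpoints, scaled up to unit length. If both endpoints are in the northern hemisphere, the scaling can only increase the height. The same reasoning turns out to apply to rotation matrices, one eigenvector of the midpoint at a time. The inequality used to add up the contributions of the eigenvectors also gives the bound left out of [1].

## 2. The centroid cost function

Throughout, $n\geqslant2$ and $\mathcal{SO}_n$ is the group of real $n\times n$ orthogonal matrices with determinant one. Its usual distance, written $d_{\mathcal{SO}_n}$ in [1], is $\delta(X,Y)=\|\log(Y^TX)\|/\sqrt2$, with the principal logarithm and the Frobenius norm. In terms of the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $Y^TX$,

$$2\delta^2(X,Y)=\sum_{k=1}^n\varphi(\operatorname{Re}\lambda_k),\qquad \varphi(x)=(\arccos x)^2. \tag{1}$$

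This formula also covers the eigenvalue $-1$. It shows that $\delta$ is continuous, symmetric, and invariant under left and right multiplication. Since the eigenvalues other than $1$ occur in conjugate pairs ($-1$ has even multiplicity),

$$|\arg\lambda_k|\leqslant\delta(X,Y). \tag{2}$$

The function $\varphi$ is *strictly decreasing and convex* on $[-1,1]$. Indeed, $\varphi'(\cos\theta)=-2\theta/\sin\theta$ for $0<\theta<\pi$, and $\theta/\sin\theta$ increases with $\theta$, so $\varphi'$ is negative and increasing.

Let $\mathcal G_n$ be the group of signed permutation matrices with determinant one.¹ For $X_1,\ldots,X_p\in\mathcal{SO}_n$, the cost function of [1] is

$$f(X)=\sum_{i=1}^p d^2(X,X_i),\qquad d(X,Y)=\min_{Q\in\mathcal G_n}\delta(X,YQ). \tag{3}$$

Write $B(Y;\rho)=\{X\in\mathcal{SO}_n\mid\delta(X,Y)<\rho\}$.

**Definition 1.** If $\delta(U,V)<\pi$, the *segment* from $U$ to $V$ is the geodesic $\gamma(t)=Ue^{tA}$, $0\leqslant t\leqslant1$, where $A=\log(U^TV)$. A set is *convex* if it contains the segment between any two of its points. A function on such a set is *strictly convex* if it is strictly convex along every non-constant segment in the set.

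By (2), $A$ is a well-defined real skew-symmetric matrix with eigenvalues of modulus less than $\pi$. Every piece of a segment is therefore again a segment, after rescaling $t$. So is every sufficiently short piece of a geodesic, hence a strictly convex function is strictly convex along all non-constant geodesics in its domain.

¹ The wording in [1] asks the permutation and the sign change each to have determinant one. The cardinality $n!2^{n-1}$ stated there, and the use of a quarter turn in the proofs, show that the group above is intended. Apart from the sharpness of the radius, the results below hold for any subgroup too.

## 3. Theoretical results

The first lemma is the classical inequality of Schur and Peierls comparing the diagonal of a Hermitian matrix with its eigenvalues (see [8]), applied to $\varphi$. Its proof is included.

**Lemma 2.** *For $X,Y\in\mathcal{SO}_n$ and any orthonormal basis $u_1,\ldots,u_n$ of $\mathbb C^n$,*

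$$\sum_{k=1}^n\varphi\big(\operatorname{Re}u_k^HY^TXu_k\big)\leqslant2\delta^2(X,Y), \tag{4}$$

*with equality if the $u_k$ are eigenvectors of $Y^TX$.*

**Proof.** Let $v_l$ be orthonormal eigenvectors of $Y^TX$ with eigenvalues $\lambda_l$. Then $\operatorname{Re}u_k^HY^TXu_k=\sum_l w_{kl}\operatorname{Re}\lambda_l$, where the weights $w_{kl}=|v_l^Hu_k|^2$ sum to one over either index. By convexity of $\varphi$, the left side of (4) is at most $\sum_{k,l}w_{kl}\varphi(\operatorname{Re}\lambda_l)=2\delta^2(X,Y)$. The case of equality is (1). □

The $k$th term in (4) is the squared angle between $Xu_k$ and $Yu_k$, regarded as vectors in $\mathbb R^{2n}$. Thus $\sqrt2\,\delta$ is the maximum, over all orthonormal bases, of the Euclidean norm of a vector of angles. The familiar triangle inequality for $\delta$ therefore follows from the one for angles.

**Lemma 3.** *If $\delta(X,Y)\leqslant\pi/4$ then $d(X,Y)=\delta(X,Y)$.*

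**Proof.** Let $Q\in\mathcal G_n$, $Q\neq I$. At least two diagonal entries of $Q$ are $0$ or $-1$, since exactly one would force $\det Q=-1$. Lemma 2 with the standard basis gives $\delta(Q,I)\geqslant\pi/2$. Hence

$$\delta(X,YQ)\geqslant\delta(Y,YQ)-\delta(X,Y)\geqslant\pi/4\geqslant\delta(X,Y).\qquad\square$$

The next lemma is the main step. Its statement is known [4,6], and the simplification lies in the proof.

**Lemma 4.** *If $\gamma$ is the segment between distinct points $U,V\in B(Z;\pi/2)$, then $h(t)=\delta^2(\gamma(t),Z)$ is strictly convex on $[0,1]$.*

**Proof.** By invariance, take $Z=I$. Write $\gamma(t)=Ue^{tA}$ and let $M=\gamma(1/2)$. Then

$$\frac{U+V}{2}=MC,\qquad C=\frac{e^{-A/2}+e^{A/2}}{2}. \tag{5}$$

The matrix $C$ is symmetric. Its eigenvalues have the form $\cos(\alpha/2)$ with $|\alpha|<\pi$, so they lie in $(0,1]$. They are not all $1$, because $A\neq0$.

Let $u_k$ be orthonormal eigenvectors of $M$ with eigenvalues $\lambda_k$, so that $u_k^HM=\lambda_ku_k^H$. Put

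$$a_k=\operatorname{Re}u_k^HUu_k,\qquad b_k=\operatorname{Re}u_k^HVu_k,\qquad c_k=u_k^HCu_k\in(0,1].$$

Then (5) gives

$$\frac{a_k+b_k}{2}=c_k\operatorname{Re}\lambda_k .$$

By (2), the eigenvalues of the normal matrices $U$ and $V$ have positive real part, so $a_k,b_k>0$. Therefore $\operatorname{Re}\lambda_k\geqslant(a_k+b_k)/2$. This is strict for some $k$, because $\sum_kc_k=\operatorname{tr}C<n$. Using in turn that $\varphi$ is strictly decreasing, that it is convex, and Lemma 2,

$$2\delta^2(M,I)=\sum_k\varphi(\operatorname{Re}\lambda_k)<\sum_k\varphi\Big(\frac{a_k+b_k}{2}\Big)\leqslant\sum_k\frac{\varphi(a_k)+\varphi(b_k)}{2}\leqslant\delta^2(U,I)+\delta^2(V,I). \tag{6}$$

Repeated bisection and continuity now give $h(t)\leqslant\max\{h(0),h(1)\}$ on $[0,1]$. Thus $\gamma$ stays in $B(I;\pi/2)$ and (6) applies to any two distinct points of $\gamma$. The continuous function $h$ is therefore strictly midpoint convex, and hence strictly convex. □

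To keep the minimum away from the boundary of the ball, the standard formula for the gradient is required.

**Lemma 5.** *If $\delta(X,Z)\leqslant\pi/4$ and $A$ is real and skew-symmetric, then*

$$\frac{d}{dt}\Big|_{t=0}\delta^2\big(Xe^{tA},Z\big)=\operatorname{tr}\big\{A\log(X^TZ)\big\}. \tag{7}$$

**Proof.** Put $W=Z^TXe^{tA}$. By (2), $W-I$ has spectral norm less than one for small $t$. The squared distance is then $\operatorname{tr}g(W)$, where $g(w)=-\frac12(\log w)^2$ is a power series in $w-1$ with radius of convergence one. Differentiating term by term and cycling factors under the trace gives $\operatorname{tr}\{g'(W)WA\}=-\operatorname{tr}\{A\log W\}$. At $t=0$ this is (7). □

**Theorem 6** (Manton [1, Theorem 4]). *Let $n\geqslant2$, $p\geqslant1$, $Y\in\mathcal{SO}_n$ and $X_1,\ldots,X_p\in B(Y;\pi/8)$. Then $B(Y;\pi/8)$ is convex and $f$ is strictly convex on it. The function $f$ has exactly one local minimum in this ball, and that point minimises $f$ over the ball.*

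*The radius is the largest possible: for every $\rho>\pi/8$ there are $X_1,\ldots,X_p\in B(I;\rho)$ for which $f$ is not convex on $B(I;\rho)$.*

**Proof.** Let $K=\{X\mid\delta(X,Y)\leqslant\pi/8\}$. Points of $K$ are at most $\pi/4$ apart, so $f=\sum_i\delta^2(\cdot\,,X_i)$ on $K$ by Lemma 3. Lemma 4 with $Z=Y$ shows that $K$ and $B(Y;\pi/8)$ are convex. With $Z=X_i$, it shows that $f$ is strictly convex on $K$. By compactness $f$ attains its minimum over $K$ at some $X$, and by strict convexity it has no other local minimum on $K$.

Suppose $X$ is not in the open ball, so $\delta(X,Y)=\pi/8$. Put $S=\log(X^TY)$ and $S_i=\log(X^TX_i)$. The function $h_i(t)=\delta^2(Xe^{tS_i},Y)$ is convex on $[0,1]$ by Lemma 4, so (7) gives

$$\operatorname{tr}\{S_iS\}=h_i'(0)\leqslant h_i(1)-h_i(0)=\delta^2(X_i,Y)-(\pi/8)^2<0 .$$

The segment $Xe^{tS}$ from $X$ to $Y$ lies in $K$. By (7) again, the initial slope of $f$ along it is $\sum_i\operatorname{tr}\{SS_i\}<0$. This contradicts the choice of $X$, so $X\in B(Y;\pi/8)$.

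For sharpness, let $R(\theta)$ be the rotation through $\theta$ in the first two coordinates. Then $\delta(R(\alpha),R(\beta))=|\alpha-\beta|$ whenever $|\alpha-\beta|\leqslant\pi$. Take $X_1=R(-\pi/8)$ and $X_i=R(\pi/8)$ for $i\geqslant2$. Since $R(\pi/2)\in\mathcal G_n$, replacing $X_1$ by $R(3\pi/8)$ does not change $f$. Apply Lemma 3, using $R(-\pi/8)$ when $t\leqslant0$ and $R(3\pi/8)$ when $t\geqslant0$, to obtain

$$f\big(R(\pi/8+t)\big)=(p-1)t^2+\big(\pi/4-|t|\big)^2,\qquad|t|\leqslant\pi/4. \tag{8}$$

This has a strict local maximum at $t=0$. If $\rho>\pi/8$, the ball $B(I;\rho)$ contains the $X_i$ and contains the geodesic $R(\pi/8+t)$ for small $|t|$, so $f$ is not convex on it. □

## 4. An example and a discussion

When $p=2$, (8) is the example given in [1]. Taking $p$ large shows that uniqueness of the minimum is also lost beyond $\pi/8$. For any $X\in\mathcal{SO}_n$, put $s=d(X,R(\pi/8))$. Because $\mathcal G_n$ acts by isometries, $d$ inherits the triangle inequality from $\delta$, and so

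$$f(X)\geqslant(p-1)s^2+(\pi/4-s)^2 .$$

The right side is least at $s=\pi/(4p)$. By (8), both points $R(\pi/8\pm\pi/(4p))$ are therefore global minima of $f$. If $p\geqslant2$ and $\pi/(4p)<\rho-\pi/8$, they lie in $B(I;\rho)$ and are distinct even modulo $\mathcal G_n$.

Like the proof in [1], Theorem 6 compares values of $f$ inside the ball only. Comparison with points outside the ball is a separate question, treated for general Riemannian manifolds in [9].

Several ideas in Section 3 come from earlier work. The reduction from $d$ to $\delta$ is from [1], and excluding the boundary by the direction of the gradient is from [2]. Identity (5) expresses the known fact that the midpoint of two nearby rotations is the orthogonal polar factor of their average; see [10] for $n=3$. The eigenvalues of unitary polar factors were studied in [11], and the convexity of $\arccos^2$ was applied to distances between three-dimensional rotations in [12]. A related midpoint inequality, in the form of a majorisation for the phases of a matrix geometric mean, is in [13].

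The step which appears to be new is to evaluate (5) on the eigenvectors of the midpoint and sum the results with Lemma 2. This replaces the second-derivative calculations of [2–5] by the scalar inequalities (6). Repeated eigenvalues need no special treatment, and strictness comes from $\operatorname{tr}C<n$. Only the endpoints enter the hypothesis, so convexity of the ball follows from the same inequality. The earlier methods do have wider scope, since [2] covers general Riemannian manifolds and [4–7] cover other norms.

## 5. Conclusion

For data in an open ball of radius $\pi/8$ in $\mathcal{SO}_n$, the centroid cost function is strictly convex on the ball and has a unique minimum there, and the radius is sharp. This paper derived these facts from the convexity of the scalar function $\arccos^2$ and one first derivative. In the standard basis, the resulting inequality (4) separates the signed permutation matrices. In an eigenbasis of a geodesic midpoint, it proves that the squared distance is convex.
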